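# Parallel Bayesian Inference with Large Cliques and Small Separators

Claude

*Autonomous unpublished manuscript*

## Abstract

Pennock showed that exact inference takes $O(w\log n)$ parallel time in a Bayesian network with $n$ variables of constant range and cliques of size $w$. I ask whether the factor $w$ is needed when the cliques overlap little, as in a polytree with at most $k$ parents per node and $n\ge(k+1)^3$. The answer depends on the operations allowed. For circuits that add, multiply and divide positive numbers, the worst-case depth on such polytrees is $\Theta(k\log n/\log k)$. Multilinear circuits may subtract, but need depth $\Omega(\log k\log n)$ when variables have three values. In both models, therefore, logarithmic time requires a bounded number of parents, however many processors are used. In contrast, if probabilities have polynomially many bits, a CREW PRAM with bit operations and $k^{O(k)}n^{O(1)}$ processors attains the optimal time $\Theta(k+\log n)$. Logarithmic time with polynomially many processors thus extends to $k=O(\log n/\log\log n)$.

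## 1 INTRODUCTION

Junction tree algorithms do two kinds of work. They sum over the variables inside a clique, and they pass the result across a separator to the next clique. On a serial machine the cliques dominate the cost. On a parallel machine one might hope to process all cliques at once, so that only the separators matter during propagation.

Pennock (1998) gave a parallel algorithm that runs in $O(\log n)$ time on polytrees with a bounded number of parents, and in $O(w\log n)$ time on networks with cliques of size $w$, for a constant number of evidence variables. He also gave the refined bound $O(w+s\log n)$, where $s$ is the largest separator size. The refinement expresses exactly the hope just described. However, it assumes $3s>w$, and then it has the same order as $w\log n$. It would matter most where the assumption fails. A polytree with $k$ parents per node has $w=k+1$ and $s=1$, so the two bounds become $k\log n$ and $k+\log n$.

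This paper shows that the assumption cannot simply be dropped. For two broad classes of arithmetic algorithms, no bound of the form $f(w)+g(s)\log n$ holds, for any functions $f$ and $g$. The first class contains Pennock's algorithm, including its use of Bayes's rule. The second contains his procedure for polytree marginals, and also permits subtraction. Yet the hoped-for running time can be reached on the CREW PRAM (concurrent-read, exclusive-write parallel random-access machine), by an algorithm that works on the digits of the probabilities. Table 1 collects the results for polytrees.

| Operations | Worst-case parallel time | Conditions |
|---|---|---|
| $+,\times,\div$ on positive numbers | $\Theta(k\log n/\log k)$ | lower bound holds for binary variables |
| multilinear $+,-,\times$ | $\Omega(\log k\log n)$ | three-valued variables |
| CREW PRAM with bit operations | $\Theta(k+\log n)$ | $k^{O(k)}n^{O(1)}$ processors, $n^{O(1)}$-bit probabilities |

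Table 1: Inference in Polytrees with at most $k\ge3$ Parents and $n\ge(k+1)^3$ Variables of Constant Range. Each lower bound holds for one marginal, without evidence, and with any number of processors.

Section 2 fixes notation and the models. Section 3 shows, on a single node, what many parents can do. Section 4 turns this example into a tight bound for subtraction-free inference, for all clique and separator sizes. Section 5 treats multilinear circuits, and Section 6 gives the PRAM algorithm. Section 7 discusses earlier work, and Section 8 lists what remains open.

## 2 BAYESIAN NETWORKS AND PARALLEL MODELS

A Bayesian network is a directed acyclic graph on at most $n$ variables, with a conditional probability table (CPT) for each variable given its parents. Each variable has at most $r$ values, where $r\ge2$ is a constant. A *root* has no parents, and a *family* is a variable together with its parents. A *polytree* is a network whose underlying undirected graph is a tree. Logarithms are base two.

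The *complete $k$-ary polytree* of height $0$ is a single node, which is its own sink. The one of height $h$ consists of $k$ copies of height $h-1$, whose sinks are the parents of a new sink. For $k\ge2$ it has $k^h$ roots and fewer than $2k^h$ nodes.

For $1\le s\le w$, a *$(w,s)$ junction tree* is a tree of $O(n)$ clusters $C_v$ with the following properties. Each cluster is a set of at most $w$ variables, and each family lies in some cluster. The clusters containing any one variable are connected. Adjacent clusters share at most $s$ variables, called their *separator*.

A polytree with at most $k\ge2$ parents per node has a $(k+1,1)$ junction tree of maximum degree at most $k+1$. Take one cluster per family. For a variable $A$ with $c$ children, attach a path of $c$ clusters $\{A\}$ to the family of $A$, and join the $i$th of them to the family of the $i$th child.

The inference task is to compute $\Pr(E)$, where $E$ assigns values to any set of variables. A marginal is a special case, and a conditional probability is a ratio of two such numbers. Assign each CPT to a cluster containing its family, and let $\psi_v$ be the product of the CPTs assigned to $C_v$. Restrict each variable of $E$ to its assigned value. Then $\Pr(E)$ is the sum of $\prod_v\psi_v$ over all assignments.

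Fix the graph and $E$. A parallel algorithm whose arithmetic steps do not depend on the numbers in the CPTs unrolls into a *circuit* with two-input gates. Its running time is at least proportional to the circuit's depth. We study two kinds of circuit.

* A *subtraction-free* circuit uses $+,\times,\div$ and positive constants. It need only be correct for strictly positive CPTs.
* A *multilinear* circuit uses $+,-,\times$ and real constants, and each gate computes a polynomial of degree at most one in each input. In our lower bound the only inputs are the priors of two-valued roots, one number per root. The circuit may depend on all other CPTs in any way.

On the PRAM, the input is stored one bit per memory cell, and each processor starts with its own index. Additions, shifts and bitwise operations take unit time on words of length logarithmic in the number of processors.

## 3 AN EXAMPLE: ONE NODE WITH MANY PARENTS

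Think of probabilities of the form $2^{-\beta c}$, with $\beta$ very large, and call $c$ a *cost*. Multiplying probabilities adds costs, and adding probabilities nearly takes the minimum cost. In this arithmetic, one node can fold an interval exponentially many times.

Let a node have $k\ge2$ parents, and let it and its parents take the values $0,\dots,\rho-1$, where $\rho\ge2$. Read the parents' values $y_0,\dots,y_{k-1}$ as the number $j=\sum_i y_i\rho^i$. Put $M=\rho^{k-1}$. Let $\phi:[0,1]\to[0,1]$ be the zigzag with $\phi(i/M)=i\bmod2$ that is linear between these points.

On input $j$, the node takes the value $y(j)=y_0$ if $\lfloor j/\rho\rfloor$ is even, and $y(j)=\rho-1-y_0$ otherwise. It does so at cost

$$c(j)=1+\frac{(j+\frac12)^2-(y(j)+\frac12)^2}{2\rho}.$$

Since $y(j)\le j$, this cost is at least one. I claim that, for all $z\in[0,1]$,

$$\min_{j:\,y(j)=y}\,[\,c(j)-Mjz\,]=-y\,\phi(z)+(\text{a function of }z\text{ alone}).\tag{1}$$

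Completing the square shows that, up to a function of $z$ alone, the quantity in brackets is

$$\frac{(j+\frac12-\rho^kz)^2-(y+\frac12)^2}{2\rho}.$$

The continuous map $t\mapsto\rho\,\phi(t/\rho^k)$ sends each interval $[i\rho,(i+1)\rho]$ isometrically onto $[0,\rho]$, and sends $j+\frac12$ to $y(j)+\frac12$. Hence $|j+\frac12-\rho^kz|\ge|y+\frac12-\rho\phi(z)|$ whenever $y(j)=y$. Equality holds for the $j$ for which $j+\frac12$ lies in the same interval as $\rho^kz$. Substituting this minimum and expanding gives (1).

For instance, let $\rho=k=2$. The left side of (1) is $\min(1,4-6z)$ for $y=0$ and $\min(1-2z,2-4z)$ for $y=1$. The difference is $\min(2z,2-2z)=\phi(z)$.

## 4 INFERENCE WITHOUT SUBTRACTION

We first compose the example to obtain a lower bound. We then build a circuit, and show that the two bounds match for all $w$ and $s$.

### 4.1 A LOWER BOUND IN POLYTREES

We place costs, depending on a parameter $\lambda\in[0,1]$, on the complete $k$-ary polytree. At height $0$, value $y$ costs $\rho-y\lambda$. At height $h$, take $k$ copies of the construction of height $h-1$, and multiply all costs in copy $i$ by $M\rho^i$, for $i=0,\dots,k-1$. The new sink is the node of Section 3. All costs are at least one. Only the root costs depend on $\lambda$, and they are affine in it.

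Let $G_h(y)$ be the least total cost of giving the sink the value $y$. By (1) and induction,

$$G_h(y)=G_h(0)-y\,\phi^h(\lambda),\tag{2}$$

where $\phi^h$ is the $h$-fold composition of $\phi$. This function travels between $0$ and $1$ exactly $M^h$ times.

To obtain a Bayesian network, add a value $\bot$ to every variable. Give each choice of cost $c$ the probability $2^{-\beta c}$, and give the remaining probability to $\bot$. A node with a parent equal to $\bot$ is itself $\bot$. Take $\beta\ge\log2\rho$, so that every root is $\bot$ with probability at least $\frac12$. Let $p_y(\lambda)$ be the probability that the sink equals $y$. The number of terms in this marginal does not depend on $\beta$, so

$$\log p_y(\lambda)=-\beta G_h(y)+O(1).\tag{3}$$

In this subsection, $O(1)$ may depend on $\rho$, $k$ and $h$, but not on $\beta$ or $\lambda$.

When $\rho=2$, we can also realize (3) with binary variables and $2k$ parents per node, using one polytree for each $y\in\{0,1\}$. At height $0$ it is a root that equals $1$ with probability $2^{-\beta c}$, where $c$ is the cost of $y$. At greater heights its sink has $k$ pairs of parents, namely the sinks of the two polytrees for each of the $k$ scaled copies. If exactly one parent in each pair equals $1$, the pairs spell a number $j$. If moreover $y(j)=y$, the sink equals $1$ with probability $2^{-\beta c}$, where $c$ is the cost of that choice. In all other cases the sink is $0$. The parents are independent, and each is $0$ with probability between $\frac12$ and $1$. By induction, the probability $p_y$ that the sink is $1$ satisfies (3).

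In either version, $p_0$ and $p_1$ are positive and continuous on $[0,1]$. We may therefore perturb the non-root CPTs to be strictly positive, independently of $\lambda$, while preserving (3).

Now run a subtraction-free circuit on these networks. *For a gate of depth at most $t$, the logarithm of its value is within $2^{t+1}-1$ of a continuous piecewise linear function of $\lambda$ with at most $4^t$ pieces.* This holds for $t=0$, because the logarithm of each input or constant is within $1$ of an affine function. At a product or quotient, add or subtract the two approximations, which adds their errors. At a sum, take their maximum, which adds at most $1$ to the larger error. Two functions with at most $4^t$ pieces are simultaneously linear on fewer than $2\cdot4^t$ intervals, and a maximum splits each interval at most once. This completes the induction.

Suppose $p_0$ and $p_1$ have circuits of depth $D$, where $4^{D+1}<M^h$. Apply the claim to $p_1/p_0$. By (2) and (3), $\beta\phi^h$ is within $O(1)$ of a function with fewer than $M^h$ pieces. For large $\beta$, such a function must alternately rise and fall $M^h$ times, a contradiction. So one of the two marginals requires depth

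$$D\ge\tfrac12\,h\,(k-1)\log\rho-1.\tag{4}$$

The argument places no restriction on the positive constants. Thus (4) survives arbitrary preprocessing of the non-root CPTs. It also applies to circuits that only approximate the marginal within a fixed factor.

### 4.2 A MATCHING CIRCUIT

Consider any $(w,s)$ junction tree. A *piece* is a connected set of clusters with at most two tree edges leaving it. Every piece $P$ has a centroid, a cluster whose removal leaves components of size at most $|P|/2$. If fewer than two edges leave $P$, its *pivot* is the centroid. Otherwise the pivot is the cluster nearest the centroid on the path in $P$ between the two edges. The components left by removing the pivot are the *parts* $P_1,P_2,\dots$ of $P$, ranked by decreasing size. All ties are broken by index.

Each part inherits at most one of the edges leaving $P$, so it is again a piece. Starting from the whole tree, we obtain a hierarchy in which every cluster is the pivot of exactly one piece.

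A part larger than $|P|/2$ must contain the centroid. It then misses the path and has only one edge leaving it, so its own pivot is a centroid. Sizes therefore halve at least once in every two generations. Also, $|P_i|\le|P|/i$. Consequently, if a descent through the hierarchy visits parts of ranks $i_1,\dots,i_t$, then $t=O(\log n)$ and $\prod_ji_j=O(n)$. That is,

$$\sum_j\log(2i_j)=O(\log n).\tag{5}$$

Let $\partial P$ be the set of at most $2s$ variables that occur both inside and outside $P$. Let $V_P$ be the table over $\partial P$ obtained by summing $\prod_{v\in P}\psi_v$ over the other variables of $P$. For the whole tree, $V_P=\Pr(E)$. If $v$ is the pivot of $P$, then $\partial P_i\subseteq C_v\cup\partial P$, and the other variables of $P_i$ occur nowhere else. Hence

$$V_P=\sum_{C_v\setminus\partial P}\psi_v\prod_iV_{P_i}.\tag{6}$$

We evaluate (6) so that the largest parts are used last. Let $\kappa=\lceil w/s\rceil$. First multiply $\psi_v$ and the tables of rank greater than $\kappa$, using a product tree in which rank $i$ has depth $O(\log2i)$. Sum out the variables of $C_v\setminus\partial P$ on which the remaining tables do not depend, in depth $O(w)$. Then multiply in the remaining tables one at a time, ending with rank $1$. After each, sum out the variables of $C_v\setminus\partial P$ that are no longer needed. These lie in one separator, so each step has depth $O(s)$.

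The delay from $V_{P_i}$ to $V_P$ is $O(is)$ for $i\le\kappa$, and $O(w+\log i)$ otherwise. Since $i/\log2i$ is nondecreasing on the positive integers, both are

$$O\!\left(\frac{w}{\log(2w/s)}\,\log2i\right).$$

The delay from a CPT assigned to $v$ is $O(w)$. By (5), the total depth is $O(w+w\log n/\log(2w/s))$. All intermediate tables are over subsets of $C_v\cup\partial P$, so there are $O(r^{w+2s}n)$ gates.

### 4.3 ARBITRARY CLIQUE AND SEPARATOR SIZES

Let $w\ge2$ and $n\ge w^3$. If $w<5$, a chain gives the matching lower bound, because its last marginal depends on all $n$ CPTs. Otherwise put $s'=\min(s,\lfloor w/5\rfloor)$ and $k=\lfloor w/s'\rfloor-1$. Then $k\ge4$, $ks'=\Theta(w)$, and $\log k=O(\log(2w/s))$. Put $h=\lfloor\log_k(n/2s')\rfloor$, so that $h\ge2$ and $h=\Omega(\log n/\log k)$.

If $s'=1$, use the binary polytrees of Section 4.1 with $\lfloor k/2\rfloor$ pairs of parents. By (4), the depth is $\Omega(hk)$.

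If $s'\ge2$, use the first construction with $\rho=2^{s'}-1$. Replace each variable by $s'$ binary variables, using the chain rule. This gives a network with a $(w,s)$ junction tree. Add one binary child of the sink's bits to indicate the value being asked about, and perturb its CPT as before. The new CPT entries are quotients of sums of old ones, computable without subtraction in depth $s'+1$. By (4), the depth is at least $\frac12h(k-1)\log\rho-s'-2=\Omega(hks')$. We have proved the following.

**Theorem 1.** *Let $w\ge2$, $1\le s\le w$ and $n\ge w^3$. Over networks of constant range with at most $n$ variables and a $(w,s)$ junction tree, the worst-case subtraction-free depth of inference is*

$$\Theta\!\left(\frac{w\log n}{\log(2w/s)}\right).$$

*For polytrees with at most $k\ge2$ parents and $n\ge(k+1)^3$, it is $\Theta(k\log n/\log k)$. The upper bounds allow any amount of evidence. The lower bounds hold for one marginal in a binary network.*

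## 5 INFERENCE WITH SUBTRACTION

Subtraction defeats the preceding argument, since large terms may cancel. For multilinear circuits we use the rank method of Raz (2006, 2009) instead. The new ingredient is a random partition built one level of the polytree at a time, which makes the lower bounds for the levels add up.

### 5.1 THE RANK OF A MARGINAL

Take the complete $k$-ary polytree of height $h\ge1$, with $k\ge3$ odd. Its $N=k^h$ roots are binary, and root $i$ equals $1$ with probability $x_i$. The other nodes take the values $0,1,\bot$. Let $F(x_1,\dots,x_N)$ be the probability that the sink equals $1$.

We give the roots random signs in stages $\ell=0,\dots,h-1$. Let $R_0$ be the set of all roots. At stage $\ell$, each node of height $\ell+1$ has $k$ ancestors in $R_\ell$, one through each parent. Independently and uniformly at random, the node marks one of these $0$, half of the others $+1$, and the rest $-1$. The roots marked $0$ form $R_{\ell+1}$. The *sign* of a root is its nonzero mark, and the single root in $R_h$ gets sign $+1$. For a set $S$ of roots, write $\sigma(S)$ for the sum of their signs, and $|S|_\ell$ for $|S\cap R_\ell|$.

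Given a multilinear polynomial $g$, set its variables outside $S$ to zero. Arrange the remaining coefficients in a matrix, with rows indexed by monomials in the positive variables of $S$ and columns by monomials in the negative ones. Let $\mu(g,S)$ be the rank of this matrix divided by $2^{|S|/2}$. Three facts follow from the corresponding facts about rank.

1. $\mu(g,S)\le2^{-|\sigma(S)|/2}$, by the dimensions of the matrix.
2. $\mu(g_1\pm g_2,S)\le\mu(g_1,S)+\mu(g_2,S)$.
3. Suppose $g_1$ and $g_2$ share no variable. Let $S'$ consist of the variables in $S$ that occur in $g_1$, and let $S''=S\setminus S'$. Then $\mu(g_1g_2,S)=\mu(g_1,S')\,\mu(g_2,S'')$, because the matrix is a Kronecker product.

Fix an outcome of the marking, and choose deterministic CPTs as follows. Each node pairs its parents marked $+1$ with those marked $-1$. If no parent is $\bot$ and every pair agrees, it copies the parent marked $0$. Otherwise it is $\bot$. Then

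$$F=x_*\prod_{\{i,j\}}(1-x_i-x_j+2x_ix_j).$$

Here $x_*$ belongs to the root in $R_h$, and the product runs over a matching of the other roots into pairs of opposite sign. Each factor of the product has rank two, so $F$ has rank $2^{(N-1)/2}$.

A minor witnessing this rank is thus a nonzero polynomial in the free parameters of the CPTs. There are finitely many markings. So, for all non-root CPTs outside a set of measure zero,

$$\mu(F,R_0)\ge2^{-1/2}\quad\text{for every marking.}\tag{7}$$

For the same reason, $F$ depends on every $x_i$ for almost all CPTs. Fix CPTs with both properties, and a multilinear circuit of depth $D$ for $F$. Then $D\ge\log N$, which is enough for bounded $k$. We may therefore assume that $u=\lfloor(\log k-1)/8\rfloor$ is at least $5$. Put

$$a=4^u,\qquad m=16^u,\qquad\text{so that }k\ge2m^2.$$

### 5.2 PATHS THROUGH THE CIRCUIT

There are at most $2^D$ paths from the output to an input or constant. Follow one, carrying a set $S$ that starts as $R_0$. At a sum or difference, keep $S$. At a product, the two factors share no variable, by multilinearity. Replace $S$ by $S'$ or $S''$ from fact 3, according to which factor the path enters. At the end of the path, delete the remaining elements one at a time in index order.

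This gives a *sequence* $R_0=S_0\supseteq S_1\supseteq\dots\supseteq S_t=\emptyset$ that does not depend on the marking. Its *weight* is

$$W=\prod_j2^{-|\sigma(S_{j-1}\setminus S_j)|/2}.$$

For a set $S$ with at least $a$ elements, let its *level* be the largest $\ell$ with $|S|_\ell\ge a$. Call the sequence *slow* if $|S_j|_\ell\ge\frac12|S_{j-1}|_\ell$ whenever $S_{j-1}$ has level $\ell$. Both weight and slowness depend on the marking.

Given a marking, bound $\mu(F,R_0)$ from the output downward. At a sum or difference, use fact 2 and continue into both arguments. At a product, continue into a factor whose set keeps at least half of $S\cap R_\ell$, where $\ell$ is the level of $S$. If $|S|<a$, either factor will do. Use facts 3 and 1 to dispose of the other factor. An input or constant has rank at most one, so there $\mu\le2^{-|S|/2}$, which is exactly the weight of the final deletions. Every path followed is slow. By (7),

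$$2^{-1/2}\le\sum_{\text{paths}}W\cdot\mathbf1[\text{the path's sequence is slow}].\tag{8}$$

### 5.3 THE EXPECTED WEIGHT OF A PATH

Fix one sequence and a stage $\ell<h$. For $i=0,\dots,u$, let $T_i$ be the first set in the sequence with $|T_i|_\ell\le m/4^i$. Call the differences $B_i=T_{i-1}\setminus T_i$, for $1\le i\le u$, the *blocks* of the stage. These sets are determined before stage $\ell$.

Put $z=|T_0|_{\ell+1}$ and $z_i=|B_i|_{\ell+1}$, and let $\xi_i=\sigma(B_i\setminus R_{\ell+1})$. These numbers are determined by the end of stage $\ell$. Define

$$Z_\ell=\begin{cases}1&\text{if }z\ge a/2,\\ \prod_{i=1}^u2^{(z_i-|\xi_i|)/2}&\text{if }z<a/2\text{ and all }|B_i|_\ell\ge a,\\ 0&\text{otherwise.}\end{cases}$$

*A slow sequence satisfies $W\le\prod_\ell Z_\ell$.* To see this, call a stage *good* if $z<a/2$, and consider a good stage $\ell$. Since $|S_0|_\ell\ge k>m$, each $T_i$ has a predecessor $S$ in the sequence, and $|S|_\ell>m/4^i\ge a$. If the level of $S$ exceeded $\ell$, slowness would give $|T_i|_{\ell+1}\ge a/2$, contrary to goodness. So the level is $\ell$, and slowness gives $|T_i|_\ell>m/(2\cdot4^i)$. It follows that $|B_i|_\ell>m/4^i\ge a$ and $|T_u|_\ell>a/2$. In particular, the third case in the definition of $Z_\ell$ does not occur.

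Suppose $\ell<\ell'$ are both good. The set $T_0$ of stage $\ell$ has fewer than $a/2$ elements of $R_{\ell'}$, while the set $T_u$ of stage $\ell'$ has more. The former therefore comes later in the sequence. Thus the blocks of all good stages are unions of disjoint runs of the differences $S_{j-1}\setminus S_j$. By the triangle inequality, $W$ is at most the product of $2^{-|\sigma(B_i)|/2}$ over these blocks. Since $|\sigma(B_i)|\ge|\xi_i|-z_i$, the claim follows.

*Conditioned on the earlier stages, $Z_\ell$ has expectation at most $2^{-u^2/2}$.* After conditioning, $Z_\ell$ depends only on the marks of the at most $m$ roots in $T_0\cap R_\ell$. Compare these with independent marks, each obtained by drawing a fair sign and erasing it to $0$ with probability $1/k$. Reveal the true marks one at a time. Each outcome has at most $k/(k-m)$ times its probability in the independent model. Passing to that model therefore costs a factor of at most $(k/(k-m))^m\le e$.

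In the independent model,

$$\Pr(z\ge a/2)\le(m/k)^{a/2}\le m^{-a/2}\le2^{-u^2}.$$

For the second case, suppose all $|B_i|_\ell\ge a$. Let $\xi_i'$ be $\xi_i$ with the erased signs restored, so that $|\xi_i|\ge|\xi_i'|-z_i$. The product defining $Z_\ell$ is then at most $2^z\prod_i2^{-|\xi_i'|/2}$, and these $u+1$ factors are independent.

The first factor has expectation at most $(1+1/k)^m\le2$. Each $\xi_i'$ is a fixed integer plus at least $a$ fair signs. It takes values of one parity, each with probability at most $a^{-1/2}=2^{-u}$. The sum of $2^{-|x|/2}$ over the integers of one parity is at most $3$. Altogether, the conditional expectation is at most

$$e\left(2^{-u^2}+2\,(3\cdot2^{-u})^u\right)\le2^{-u^2/2},$$

where the last step uses $u\ge5$.

By the two claims, each term of (8) has expectation at most $2^{-hu^2/2}$. There are at most $2^D$ terms, so $D\ge(hu^2-1)/2$. Finally, $u=\Theta(\log k)$ and $h\log k=\log N$.

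**Theorem 2.** *Let $k\ge3$ be odd. Consider a complete $k$-ary polytree with $n>1$ nodes, whose roots have two values and whose other nodes have three. For almost every choice of the non-root CPTs, every multilinear circuit that computes $\Pr(\mathrm{sink}=1)$ from the root priors has depth $\Omega(\log k\log n)$.*

Fixing a large $k$ and letting $n$ grow rules out every bound of the form $f(w)+g(s)\log n$.

## 6 INFERENCE WITH BIT OPERATIONS

Neither lower bound extends to the general PRAM. We give a serial algorithm that uses polynomial time and very little space, and then apply pointer jumping to its configurations.

Suppose the input includes a $(w,s)$ junction tree of maximum degree $d$, and every CPT entry is a multiple of $2^{-b}$. Scale the entries by $2^b$, so that the answer is an integer of at most $nb+1$ bits. Put

$$L=nr^wb,\qquad K=(d+1)r^{2s},\qquad\Lambda=\max(K,\lceil\log L\rceil).$$

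Both $K$ and the input length are $L^{O(1)}$. The goal is space $O(\log L+K\log K)$.

We use the following result (Chiu, Davida, and Litow 2001; Hesse, Allender, and Barrington 2002). *Given the residues of an integer $x\ge0$ modulo distinct primes, each at most $Q$, whose product exceeds $x$, the binary digits of $x$ can be computed in space $O(\log Q)$. Division of binary integers, with remainder, can also be done in logarithmic space.*

It therefore suffices to find the answer modulo a prime $p=L^{O(1)}$, recomputing each residue whenever it is needed.

### 6.1 SHORTENING THE NUMBERS

Even residues modulo $p$ are too long, since storing one per parent could take $k\log n$ bits. We pass to smaller primes.

Use the hierarchy of Section 4.2, and let the *tier* of a piece $P$ be $\lfloor\log_\Lambda|P|\rfloor$. Define an integer table $U_P$ by recurrence (6), with three substitutions. Use $\psi_v\bmod p$ for $\psi_v$. Use $U_{P_i}$ for a part in the same tier as $P$. Use $U_{P_i}\bmod p$ for a part in a lower tier. Then $U_P\equiv V_P\pmod p$.

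The descendants of $P$ in its own tier span $O(\log\Lambda)$ generations. Each generation consists of disjoint pieces larger than $|P|/\Lambda$. Counting $P$, there are thus $\nu=O(\Lambda\log\Lambda)$ of them. By induction, the entries of $U_P$ are at most $(r^wp^{d+1})^\nu$, and so have $O(\Lambda^4)$ bits. By Chebyshev's estimates, they are determined by their residues modulo the primes $q$ with $d<q\le Q$, for some $Q=O(\Lambda^4)$.

### 6.2 SHARING THE MEMORY

All levels of the recursion share $K$ cells of $\lceil\log KQ\rceil$ bits each. The cells form banks $0,\dots,d$, each large enough for one table.

Let $H\ge KQ$ be the number of values a cell can hold. A cell is *valid* for $q$ if its content is below $q\lfloor H/q\rfloor$. A valid cell represents its remainder modulo $q$, and arithmetic changes only that remainder. Adding a suitable common shift modulo $H$ makes all cells valid, because at most $K(q-1)<H$ shifts fail. This device is taken from Cook and Pyne (2025).

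The main procedure adds $\pm U_P$ to bank $0$ modulo $q$ and restores the other banks, whatever they held at the start. It adapts the interpolation method of Cook and Mertz (2024).

Let $P$ have $d'$ parts. Write the right side of (6), with $\psi_v\bmod p$ in place of $\psi_v$, as $f(X_1,\dots,X_{d'})$. This function is linear in each table $X_i$. Divide the ranks $1,\dots,d'$ into groups: $\Gamma_0$ holds rank $1$, and for $g\ge1$, $\Gamma_g$ holds the ranks with $2^{2^{g-1}}\le i<2^{2^g}$. Let $n_g=|\Gamma_g|$, and let $g(i)$ be the group of rank $i$. For arbitrary tables $\tau_i$, modulo $q$,

$$f(X_1,\dots,X_{d'})=\sum_t\gamma(t)\,f\big(\tau_1+t_{g(1)}X_1,\dots,\tau_{d'}+t_{g(d')}X_{d'}\big),\tag{9}$$

where each $t_g$ ranges over $0,\dots,n_g$, and

$$\gamma(t)=\prod_g\frac{(-1)^{n_g-t_g}}{t_g!\,(n_g-t_g)!}.$$

Indeed, the value of $f$ inside the sum has degree at most $n_g$ in $t_g$, and its coefficient of $\prod_gt_g^{n_g}$ is $f(X_1,\dots,X_{d'})$. Lagrange interpolation extracts that coefficient with the weights $\gamma(t)$. These exist because $q>d$.

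```
ADD(P, ε)            adds ε·U_P to bank 0, modulo the current prime q
 1. LOOP(0)

LOOP(g)
 1. if Γ_g is empty then
 2.     add ε·γ(t)·f(bank 1, ..., bank d') to bank 0, and return
 3. for t_g = 0, ..., n_g
 4.     LOOP(g+1)
 5.     for each i in Γ_g: PUT(i, +1)
 6. repeat n_g + 1 times
 7.     for each i in Γ_g: PUT(i, -1)

PUT(i, δ)            adds δ·X_i to bank i
 1. if P_i is in the same tier as P then
 2.     swap banks 0 and i; ADD(P_i, δ); swap them back
 3. else for each entry x of U_{P_i}
 4.     compute (x mod p) mod q by Chinese remaindering,
        calling READ whenever a residue of x is needed
 5.     add δ times the result to the matching cell of bank i

READ(P', entry, q')  returns an entry of U_{P'} modulo q'
 1. find and apply a shift that makes all cells valid for q'
 2. ADD(P', +1) modulo q', and record the change in the entry's cell
 3. ADD(P', -1) modulo q', and undo the shift
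```

Table 2: Evaluating a Piece in Shared Cells.

Table 2 implements (9). Correctness follows by induction on $|P|$. Assuming ADD is correct on smaller pieces, READ restores every cell exactly, and PUT has its stated effect. Let $\tau_i$ be the initial content of bank $i$. Whenever line 2 of LOOP is reached, bank $i$ holds $\tau_i+t_{g(i)}X_i$. Lines 6 and 7 restore it afterward. So bank $0$ gains $\varepsilon U_P$, by (9). To obtain the answer modulo $p$, apply READ and Chinese remaindering to the whole tree.

### 6.3 SPACE AND PARALLEL TIME

The current piece is named by its pivot and kept in one global variable. Its parts and its parent in the hierarchy can be recomputed in $O(\log L)$ space. To do so, descend from the whole tree, describing each piece by the edges that leave it. The needed paths and component sizes in a tree are computable in logarithmic space by an Euler tour. Line 2 of LOOP also uses $O(\log L)$ scratch space, which is released before any recursive call. The prime $p$ is stored once.

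It remains to bound the recursion stack. Consider a descent from $P$ to $P_i$, with $i\in\Gamma_g$. We save $i$, the counters of groups $0,\dots,g$, and a constant number of flags. Since $n_{g'}+1\le2^{2^{g'}}$, these occupy $O(2^g)=O(\log2i)$ bits. By (5), the total along a descent is $O(\log n)$.

A change of tier saves another $O(\log\Lambda)$ bits. These hold the primes $q$ and $q'$, the entry, the shift, the recorded value, and the work space for Chinese remaindering. There are $O(\log n/\log\Lambda)$ changes of tier, so the total is again $O(\log n)$.

Including the cells, the space is $O(\log L+K\log\Lambda)$. If $K\ge\sqrt{\log L}$, then $\log\Lambda=O(\log K)$. Otherwise $K\log\Lambda=O(\log L)$. In both cases the space is $O(\log L+K\log K)$.

One call of ADD invokes PUT on rank $i\in\Gamma_g$ at most

$$2\prod_{g'\le g}(n_{g'}+1)\le2^{2^{g+1}}\le(2i)^4$$

times. Each invocation calls ADD once, or $\Lambda^{O(1)}$ times at a change of tier. By (5) and the bound on changes of tier, every piece is visited $n^{O(1)}$ times per call on the whole tree. Each visit does $L^{O(1)}$ work of its own. The serial time is therefore $L^{O(1)}$, with an exponent independent of $w$, $s$ and $d$.

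For each output bit, regard this algorithm as a Turing machine, and assign one processor to each of its $K^{O(K)}L^{O(1)}$ configurations. A processor finds the successor of its configuration with a constant number of word operations and one read of the input. Halting configurations point to themselves. After $O(\log L)$ rounds of pointer jumping, the initial configuration points to the final one. Each processor writes only its own pointer. The number of rounds depends on the machine's running time, not on its number of configurations.

For polytrees, the junction tree of Section 2 is computable in logarithmic space and has $K=O(k)$. In an arbitrary junction tree, replacing each cluster by a path of copies, one per incident edge, gives $d\le3$ and $K\le4r^{2w}$.

**Theorem 3.** *Suppose variables have constant range, and CPT entries are binary fractions with $n^{O(1)}$ bits. For any evidence $E$, a CREW PRAM with bit operations computes $\Pr(E)$ exactly*

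* *in $O(k+\log n)$ time with $k^{O(k)}n^{O(1)}$ processors, for polytrees with at most $k\ge2$ parents;*
* *in $O(w+\log n)$ time with $2^{2^{O(w)}}n^{O(1)}$ processors, for any network given with a junction tree whose clusters have at most $w$ variables.*

*For polytrees with $k=O(\log n/\log\log n)$, $\Pr(E)$ can also be computed serially in $O(\log n)$ space.*

These times are optimal. The OR of $m$ bits takes $\Omega(\log m)$ time on a CREW PRAM, whatever the number of processors or their instruction set (Cook, Dwork, and Reischuk 1986). Take a node with $k$ independent uniform parents and a deterministic CPT. It equals $1$ with positive probability exactly when one of $2^k$ table entries is $1$. Likewise, a chain in which each CPT either copies the parent or outputs $1$ computes an OR of $n-1$ bits. Together these give $\Omega(k+\log n)$ for $n>k$, and hence $\Omega(w+\log n)$.

## 7 RELATED WORK

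Pennock (1998) builds on pointer jumping and on the tree contraction of Miller and Reif (1985). Pieces with two boundary edges are standard in that literature, and in the balancing of tree decompositions (Bodlaender 1989). Sections 4.2 and 6.2 add a schedule that favors the larger parts.

Shamir and Snir (1980) prove depth lower bounds for monotone iterated matrix multiplication, which corresponds to a chain with large separators. Komarath, Pandey, and Rahul (2022) characterize the monotone formula size of homomorphism polynomials by treedepth. Neither allows division, which can make subtraction-free circuits exponentially smaller (Fomin, Grigoriev, and Koshevoy 2016).

The method of Section 4.1, counting linear pieces to bound monotone computation with division, is in essence the shadow method of Hrubeš and Yehudayoff (2021). With the parametric shortest paths of Carstensen (1983) and Mulmuley and Shah (2001), it already applies to wide chains. The new part of Theorem 1 is the range $s\ll w$, down to binary polytrees. Composing zigzags is familiar from depth separations for neural networks (Telgarsky 2016).

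Raz's (2006, 2009) lower bounds for multilinear formulas yield depth $\Omega(\log^2k)$ for a single node with $k$ parents. Theorem 2 shows that this cost is paid again at every level. The closest result I know is that of Tavenas, Limaye, and Srinivasan (2022); see also Kush and Saraf (2022). They show that multiplying $n$ matrices of order $n$ requires set-multilinear formulas of size $(\log n)^{\Omega(\log n)}$, using a random process to control imbalance. Their bound relies on growing matrices, and thus on growing separators. Theorem 2 allows general multilinear circuits, and every separator has at most three states.

Logarithmic space algorithms for counting on graphs of bounded treewidth (Elberfeld, Jakoby, and Tantau 2010), and depth reductions for circuits of bounded treewidth (Jansen and Sarma 2010), multiply $\log n$ by a function of the width. In Theorem 3 the dependence is additive. Its reuse of occupied memory comes from Ben-Or and Cleve (1992), Buhrman et al. (2014), and above all Cook and Mertz (2024). Applied directly modulo $p$, the Cook–Mertz method would store a residue of up to $\Theta(\log n)$ bits for each parent. The tiers remove that cost. Repeated Chinese remaindering appears in Jung (1985) and in Kedlaya and Umans (2011). Pointer jumping over machine configurations is classical (Fortune and Wyllie 1978).

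## 8 CONCLUSION AND FUTURE WORK

Without subtraction, and for $n\ge w^3$, small separators improve Pennock's $O(w\log n)$ bound by a factor of $\Theta(\log(2w/s))$ and no more. Multilinear cancellation cannot make the dependence on clique size additive either. Bit operations can. On three-valued polytrees with $k=\Theta(\log n/\log\log n)$ parents, subtraction-free circuits need depth $\Theta((\log n/\log\log n)^2)$ in the worst case, and multilinear circuits need $\Omega(\log n\log\log n)$. For probabilities of polynomial bit length, polynomially many PRAM processors finish in $O(\log n)$ time.

Several gaps remain. The multilinear depth lies between $\Omega(\log k\log n)$ and $O(k\log n/\log k)$, and the lower bound needs a third value. I prove no comparable bound for unrestricted arithmetic circuits. When $k=\Theta(\log n)$, the CPTs still have polynomial size, but Theorem 3 uses $n^{O(\log\log n)}$ processors. Removing the $\log k$ from its space bound would place exact inference in logarithmic space for all polytrees of constant range with explicit tables.

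Finally, the constants in Theorems 2 and 3 are large. It would be useful to reach $O(k+\log n)$ time with a number of processors nearly linear in $n$.
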